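# The Random Ridge in Tensor Elliptical Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which precision matrix, and which graph, the spatial-sign separate estimator of a tensor elliptical graphical model actually estimates. The method divides each tensor by its norm and then whitens the other modes with pilot matrices computed from the same sample. We show that these two operations add a random multiple of the identity to the precision matrix. The mean of this ridge changes only the diagonal, and the graph is affected only through its variance. We determine the order of both, for tensors of any fixed order and sample sizes down to one. This yields the exact order of the bias, a sharp limit on the edges that the method can resolve, and an explicit diagonal correction under which it agrees to first order with a Gaussian oracle. At the population level, the bias of the normalized precision matrix is bounded by an explicit function of the dimension, with no condition on the covariance.

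## 1 Introduction

Measurements in brain imaging, genetics and finance are often indexed by several factors at once. A tensor graphical model assigns one sparse precision matrix to each index, through a Kronecker product covariance. For normal data these matrices can be estimated by cyclic penalized updates (Lyu et al., 2020), or one mode at a time after a pilot whitening of the other modes (Min et al., 2022). Without sparsity, the Gaussian maximum likelihood estimator has guarantees that are free of the condition number (Franks et al., 2026; He and Cheng, 2026).

For heavy-tailed data, Liu et al. (2025) applied the separate method to spatial signs, which gives the spatial-sign separate (SSS) estimator. Take $n$ tensors of size $p_1\times\cdots\times p_K$, and put $p=\prod_\ell p_\ell$, $N=np$ and $\eta=(p_k\log p_k/N)^{1/2}$. With bounded eigenvalues and $O(p_k)$ edges, their Frobenius error bound for the normalized precision matrix of mode $k$ is $p_k^{1/2}\eta+p_k^{-1/2}$. Their argument, like that of Lu and Feng (2025) for vectors, treats the bias of the sign covariance as an unstructured error. Its concentration lemma is stated for nonrandom pilots.

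More is known about the covariance than about its inverse. Dürre et al. (2016) gave an integral formula for the eigenvalues of the sign covariance of a vector, and Raninen and Ollila (2022) proposed a bias adjustment for them. For bounded spectra, Li et al. (2022) found the $1/p$ term of the bias, and Elmerraji et al. (2026) showed that the resulting shrinkage lowers the Frobenius risk. For tensors, Yang et al. (2026) proved that the mode-wise sign matrices keep the eigenvectors and the order of the eigenvalues. These results do not determine how far a zero of the precision matrix moves, or what reusing the sample in the pilots does.

In this paper we answer both questions. Our contributions are the following.

- **(i)** We prove that the mean of the matrix passed to the graphical lasso is proportional to $\mathbb E(\Omega_k+\tau I)^{-1}$ for a scalar random variable $\tau\ge0$. For a fixed pilot this is exact, and the population bias of the normalized precision matrix is at most $2/(p_k-4)$ for every covariance when $p_k>6$. For pilots computed from the same data it holds up to $O(N^{-1/2})$, even when the pilots are inconsistent.
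- **(ii)** We show that $\mathbb E\tau$ has order $2/p+\sum_\ell p_\ell^2/N$, the sum being over the whitened modes. This can exceed the sampling error and make SSS converge at the rate $N^{-1/3}$. Subtracting that number from the diagonal removes the leading bias.
- **(iii)** We show that SSS recovers all edges of size $\eta+\operatorname{Var}(\tau)$, up to a constant, and that the second term is necessary. For vectors and matrices $\operatorname{Var}(\tau)\asymp p^{-2}$, so the graph can be correct while the precision matrix is inconsistent. From order three on, the pilots also distort the graph.

Two special cases of the ridge have precedents. For $K=1$, its leading term follows by inverting the expansion of Li et al. (2022). With one pilot and no sign, it corresponds to the ridge formula for the mean of a random projection (Dereziński et al., 2020; LeJeune et al., 2024). We use the Laplace transform device behind the formula of Dürre et al. (2016), and the method of integration by parts and Poincaré inequalities from random matrix theory (Pastur and Shcherbina, 2011).

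Section 2 gives the model, the estimators and the theorems. Section 3 evaluates them in examples, and Section 4 concludes. The proofs are in the Appendix.

**Notations:** For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_{L_\infty}$ is the largest absolute row sum, and $\|M\|_{1,\rm off}=\sum_{i\ne j}|M_{ij}|$. Put $\mathcal N(M)=M/\|M\|_F$ and $\mathcal N(0)=0$. An array $X$ has Euclidean norm $\|X\|$ and mode-$\ell$ unfolding $X_{(\ell)}$. Kronecker products are taken in decreasing order of the mode, and empty products equal one. For a random variable, $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$. We fix a failure probability $\xi\in(0,1)$. Positive constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $K$, $\xi$ and the constants in the assumptions.

## 2 Random Ridge Representation

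Section 2.1 fixes the model, Section 2.2 defines the estimators, and Section 2.3 states the results.

### 2.1 Model settings

Let $K\ge1$ and all $p_\ell\ge2$. We observe

$$\operatorname{vec}(\mathcal T_i)=\mu+v_i\Sigma^{1/2}u_i,\qquad \Sigma=\Sigma_K\otimes\cdots\otimes\Sigma_1,\qquad i=1,\dots,n.$$

The $u_i$ are independent and uniform on the unit sphere of $\mathbb R^p$, and the radii $v_i>0$ are arbitrary. The factors are positive definite and scaled so that $\operatorname{tr}\Sigma_\ell=p_\ell$. Write

$$\Omega_\ell=\Sigma_\ell^{-1},\qquad \Omega_\ell^*=\mathcal N(\Omega_\ell),\qquad \chi_\ell=\|\Sigma_\ell-I\|_F^2/p_\ell.$$

We fix a target mode $k$ and set $q=p/p_k$ and $B=\bigotimes_{\ell\ne k}\Sigma_\ell$.

As in the theory of Liu et al. (2025), $\mu$ is known. For independent and identically distributed elliptical observations with unknown center, our results apply to the differences $\mathcal T_{2i}-\mathcal T_{2i-1}$.

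The spatial signs are $U_i=(\mathcal T_i-\mu)/\|\mathcal T_i-\mu\|$. Replacing the $v_i$ by independent chi variables with $p$ degrees of freedom gives independent tensors $X_i\sim N(0,\Sigma)$ with $U_i=X_i/\|X_i\|$. Our benchmark is the unobservable matrix

$$S^{\rm or}=\frac{p_k}{N}\sum_{i=1}^nX_{i(k)}B^{-1}X_{i(k)}^\top,$$

which is the sample covariance of $nq$ independent $N(0,\Sigma_k)$ vectors.

### 2.2 Algorithm

Let $\mathcal P\subseteq\{1,\dots,K\}\setminus\{k\}$ be the set of modes to be whitened. We call $\mathcal P$ *full* if it contains every $\ell\ne k$. Liu et al. (2025) use the rule

$$\ell\in\mathcal P\iff N>p_\ell^2(p_\ell-1)/2, \tag{2.1}$$

and we allow any deterministic choice. Denote the graphical lasso by

$$\mathrm{GL}_\lambda(S)=\operatorname*{arg\,min}_{\Theta\succ0}\{\operatorname{tr}(S\Theta)-\log\det\Theta+\lambda\|\Theta\|_{1,\rm off}\},$$

and put

$$\gamma_\ell=\frac{p_\ell^2}{N},\qquad \epsilon=\frac2p+\sum_{\ell\in\mathcal P}\gamma_\ell.$$

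**Algorithm 1** (SSS with a diagonal correction).

1. Compute $G_\ell=p_\ell n^{-1}\sum_iU_{i(\ell)}U_{i(\ell)}^\top$. Set $A_\ell=G_\ell^{-1}$ for $\ell\in\mathcal P$, set $A_\ell=I$ otherwise, and let $A=\bigotimes_{\ell\ne k}A_\ell$.
2. Compute $\hat S=p_kn^{-1}\sum_iU_{i(k)}AU_{i(k)}^\top$, $\hat\Theta=\mathrm{GL}_\lambda(\hat S)$ and $\hat\Omega_k=\mathcal N(\hat\Theta)$.
3. If $\mathcal P$ is full, compute $\check\Omega_k=\mathcal N(\hat\Theta-\epsilon I)$.

The first two steps are the SSS estimator. Liu et al. (2025) also scale each pilot to unit Frobenius norm. This only relabels the tuning parameter, because $\mathrm{GL}_{z\lambda}(zS)=z^{-1}\mathrm{GL}_\lambda(S)$ for $z>0$. The third step is new and needs no tuning.

### 2.3 Theoretical Results

We first isolate the effect of the sign. Put $\bar\omega=\operatorname{tr}(\Omega_k)/p_k$ and $p_e=p/\|B\|_2$. Since $\operatorname{tr}B=q$, we always have $p_k\le p_e\le p$.

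**Theorem 1.** *Let the factors $\Sigma_\ell$ be arbitrary, with $p_e>6$. For any nonrandom $W\succ0$, let $S=p_k\mathbb E\,U_{1(k)}WU_{1(k)}^\top$. There are $a>0$ and a random variable $\tau\ge0$ such that $S=a\,\mathbb E(\Omega_k+\tau I)^{-1}$ and*

$$b:=\mathbb E\tau\le\frac{2\bar\omega}{p_e-4},\qquad \operatorname{Var}(\tau)\le\frac{8\bar\omega^2}{(p_e-4)(p_e-6)}.$$

*Moreover, $aS^{-1}=\Omega_k+bI-R$ with $0\preceq R\preceq bI$ and $R\preceq\operatorname{Var}(\tau)\Sigma_k$. In particular,*

$$\|\mathcal N(S^{-1})-\Omega_k^*\|_F\le\frac2{p_e-4},\qquad \max_{i\ne j}\big|[aS^{-1}-\Omega_k]_{ij}\big|\le\operatorname{Var}(\tau)\|\Sigma_k\|_\infty.$$

**Remark 1.** No such uniform bound holds for the covariance. Let $K=1$ and $\Sigma\propto\operatorname{diag}(4,1,z,\dots,z)$ with $z\to0$. In every dimension, the two dominant eigenvalues of $S$ approach the ratio $2:1$ instead of $4:1$. Thus the inverse of the sign covariance is accurate even where the sign covariance is not.

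For the sample matrix $\hat S$, whose pilots depend on the data, we need two assumptions.

**Assumption 1** (Bounded eigenvalues). The eigenvalues of every $\Sigma_\ell$ lie in $[C_1,1/C_1]$ for some $C_1>0$.

**Assumption 2** (Dimensions). For some $\delta>0$, $\gamma_\ell\le1-\delta$ for all $\ell\in\mathcal P$. Also $\eta\le1$, $\log n\le p$, and $p$ exceeds a sufficiently large constant.

**Remark 2.** The matrix $G_\ell$ is singular if $\gamma_\ell>1$, so Assumption 2 covers almost the whole range in which the pilot exists. It permits $n=1$ and bounded $p_k$.

Define

$$\rho=\frac1{p^2}+\sum_{\ell\in\mathcal P}\gamma_\ell^2\sum_{m\ne k,\ell}\chi_m,\qquad \rho_+=\rho+\sum_{\substack{\ell,m\in\mathcal P\\ \ell\ne m}}\gamma_\ell\gamma_m,\qquad \kappa=\Big(\epsilon+\frac{\log p_k}{p_k}+\frac{\log n}p\Big)^{1/2}.$$

Then $\rho\le\rho_+\lesssim\epsilon^2$. For $K\le2$ we have $\rho=\rho_+=p^{-2}$, whatever the size of $\epsilon$.

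**Theorem 2.** *Under Assumptions 1–2, there are a number $a\asymp1$ and a random variable $\tau$ with values in $[0,C]$ that have the following properties.*

*(a)* $\ \|\mathbb E\hat S-a\,\mathbb E(\Omega_k+\tau I)^{-1}\|_2\le CN^{-1/2}$ *and* $\ \mathbb E\|\hat S-\mathbb E\hat S\|_\infty\le C\eta$.

*(b)* $\ b:=\mathbb E\tau\asymp\epsilon$ *and* $\ \operatorname{Var}(\tau)\asymp\rho$.

*(c) If $\mathcal P$ is full, then $|a-1|\le C\epsilon$, $\ |b/a-\epsilon|\le C(\rho_++N^{-1/2})$, and*

$$\mathbb E\big\|(\hat S-\mathbb E\hat S)-(S^{\rm or}-\Sigma_k)\big\|_\infty\le C\kappa\eta.$$

The error $N^{-1/2}$ is always below the noise level $\eta$. Theorem 2 therefore identifies the target of the graphical lasso, up to $O(\rho)$, as

$$\bar\Theta=(\Omega_k+bI)/a,$$

which has the same graph and signs as $\Omega_k$.

Let $\mathbb S$ be the support of $\Omega_k$, including the diagonal, and let $d_k$ be the largest number of nonzero entries in a row. Put $\Sigma^{(b)}=(\Omega_k+bI)^{-1}$ and $\Gamma=\Sigma^{(b)}\otimes\Sigma^{(b)}$.

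**Assumption 3** (Irrepresentability). For constants $\alpha_0\in(0,1]$ and $C_2$,

$$\|\Gamma_{\mathbb S^c\mathbb S}(\Gamma_{\mathbb S\mathbb S})^{-1}\|_{L_\infty}\le1-\alpha_0,\qquad \max\{\|\Sigma^{(b)}\|_{L_\infty},\|(\Gamma_{\mathbb S\mathbb S})^{-1}\|_{L_\infty}\}\le C_2.$$

**Assumption 4** (Tuning). $C_3(\eta+\rho)\le\lambda\le c_3/d_k$, where $C_3$ is sufficiently large and $c_3$ is sufficiently small.

**Remark 3.** With $b=0$, Assumption 3 is the condition of Ravikumar et al. (2011), which Liu et al. (2025) also impose. For small $\epsilon$ the versions at $b$ and at $0$ imply each other, with constants $\alpha_0/2$ and $2C_2$. Indeed, under either version a Neumann series gives $\|\Sigma^{(b)}-\Sigma_k\|_{L_\infty}\le Cb$.

**Theorem 3.** *Let Assumptions 1–4 hold and $|\mathbb S|=O(p_k)$. The following hold with probability at least $1-\xi$.*

*(a)* $\ c\epsilon\sqrt{\chi_k}-C\lambda\le\|\hat\Omega_k-\Omega_k^*\|_F\le C(\epsilon\sqrt{\chi_k}+\lambda)$.

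*(b) If $\mathcal P$ is full, then $\|\check\Omega_k-\Omega_k^*\|_F\le C(\lambda+\rho_+)$.*

*(c) If $\mathcal P$ is full and $\epsilon\le c$, then $\|\check\Omega_k-\mathcal N\{\mathrm{GL}_\lambda(S^{\rm or})\}\|_F\le C(\kappa\lambda+\rho_+)$.*

*In (a) and (b), Assumption 3 may be replaced by $p_k^{1/2}\lambda\le c$.*

Take $\lambda\asymp\eta+\rho$. Part (a) improves the bound $p_k^{1/2}\eta+p_k^{-1/2}$ of Liu et al. (2025) to $\eta+\epsilon$, and shows that the bias $\epsilon$ is really present. The choice $\mathcal P=\emptyset$ avoids the pilot bias but gives up whitening. For Gaussian sample covariances, this multiplies the variance by $\operatorname{tr}(B^2)/q=\prod_{\ell\ne k}(1+\chi_\ell)$. By (c), the corrected estimator pays neither price. If $\kappa\to0$ and $\rho_+=o(\eta)$, it is within $o(\eta)$ of an oracle that has Gaussian data and knows all the other factors.

We next consider the graph. Let $\theta_{\min}$ be the smallest nonzero off-diagonal entry of $\Omega_k$ in absolute value.

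**Theorem 4.** *(a) Let Assumptions 1–4 hold and $\theta_{\min}\ge C\lambda$. With probability at least $1-\xi$, the matrices $\hat\Omega_k$ and $\Omega_k$ have the same sign pattern, zeros included.*

*(b) Let $p_k\ge3$, let the factors $\Sigma_\ell$, $\ell\ne k$, satisfy Assumption 1, and let Assumption 2 hold with $\eta\le c\rho$. There is an $\Omega_k$ with three edges, eigenvalues in $[1/2,2]$ and $\theta_{\min}\asymp\rho$, satisfying Assumption 3, such that with probability at least $1-\xi$,*

$$[\hat\Omega_k]_{13}\le0<[\Omega_k]_{13}\qquad\text{for all }\lambda\ge C\eta.$$

Thus edges of size $C(\eta+\rho)$ are recovered, without thresholding, even when they are much smaller than the bias $\epsilon$. No penalty above the noise level, and no subsequent thresholding, can remove the term $\rho$.

## 3 Examples

This section evaluates the formulas above and reports no simulations. Suppose that every $\chi_\ell\asymp1$, that $d_k$ is bounded, that the assumptions hold, and that $\lambda\asymp\eta+\rho$. Put $\bar p=\max_{\ell\in\mathcal P}p_\ell$ and $l_k=p_k\log p_k$. Solving $\epsilon\lesssim\eta$ and $\rho\asymp\rho_+\lesssim\eta$ for $N$ gives the following ranges.

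| Object | Range in which its bias is below the noise |
|---|---|
| SSS precision matrix | $\bar p^{\,4}/l_k\lesssim N\lesssim p^2l_k$ |
| SSS graph and corrected matrix, $K\ge3$ | $(\bar p^{\,8}/l_k)^{1/3}\lesssim N\lesssim p^4l_k$ |
| SSS graph and corrected matrix, $K\le2$ | $N\lesssim p^4l_k$ |

**A cube-root rate.** Under rule (2.1), $\gamma_\ell\lesssim N^{-1/3}$ and hence $\gamma_\ell^2=o(\eta)$. The rule therefore protects the graph from the pilots, but it does not protect the precision matrix. Take $K=2$, $k=1$ and $(p_1,p_2,n)=(M,M^2,M^3)$, so that $N=M^6$ and (2.1) selects the pilot. The error of SSS has exact order $N^{-1/3}$, while the corrected estimator has error $O(N^{-5/12}\sqrt{\log N})$. The bound of Liu et al. (2025) is $N^{-1/12}$ here.

**Two observations.** Take $K=2$, $k=1$, $p_1=p_2\to\infty$, $n=2$ and $\mathcal P=\{2\}$, a choice outside (2.1). Then $\epsilon\to1/2$ and $\hat\Omega_1$ is inconsistent. Its graph is nevertheless correct if $\theta_{\min}\ge C\sqrt{\log p_1/p_1}$, and the corrected matrix has error $O(\sqrt{\log p_1/p_1})$.

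**Designs of Liu et al. (2025).** Their Model 3 has dimensions $(10,10,50)$ and $n=100$. For the first mode, $\epsilon=0.0056$, while the entrywise noise scale $(p_1/N)^{1/2}$ is $0.0045$. For their EEG control group, with dimensions $(64,64)$ and $n=45$, the two numbers are $0.023$ and $0.019$, and $\rho\approx6\times10^{-8}$. At these sizes the ridge is comparable to the noise.

## 4 Conclusion

The spatial sign and the reused pilots together act as a random ridge. Its mean gives the leading bias of the precision matrix and can be subtracted. Its variance limits the edges that can be resolved. The population result needs no eigenvalue condition, whereas the sample results do. Extending them to spiked factors, and to centering at the sample spatial median, remains open.

## 5 Appendix

We prove the four theorems in order. The lemmas they use are collected in Section 5.5.

### 5.1 Proof of Theorem 1

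Rotate the modes so that $\Omega_k=\operatorname{diag}(\omega_j)$ and $B=\operatorname{diag}(\beta_\alpha)$. Let

$$\varphi_1(t)=\mathbb Ee^{-t\|X_1\|^2}=\prod_{j,\alpha}(1+2t\beta_\alpha/\omega_j)^{-1/2}.$$

Under the law tilted by $e^{-t\|X_1\|^2}$, the entries of $X_1$ are independent centered normals with variances $\beta_\alpha/(\omega_j+2t\beta_\alpha)$. Since $\|X_1\|^{-2}=\int_0^\infty e^{-t\|X_1\|^2}dt$,

$$S=p_k\int_0^\infty\varphi_1(t)\sum_\alpha W_{\alpha\alpha}\beta_\alpha(\Omega_k+2t\beta_\alpha I)^{-1}dt.$$

This is the representation with $\tau=2t\beta_\alpha$, where $t$ has density proportional to $\varphi_1$ and, independently, $\alpha$ has probabilities proportional to $W_{\alpha\alpha}\beta_\alpha$.

Put $h=\|B\|_2$ and $\varphi_0(t)=(1+2ht/\bar\omega)^{-p_e/2}$. By Jensen's inequality,

$$-\frac{\varphi_1'}{\varphi_1}=\sum_{j,\alpha}\frac{\beta_\alpha}{\omega_j+2t\beta_\alpha}\ge\sum_j\frac q{\omega_j+2th}\ge\frac p{\bar\omega+2th}=-\frac{\varphi_0'}{\varphi_0}.$$

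So $\varphi_1/\varphi_0$ is nonincreasing. Hence $\varphi_1$ is integrable, and $2ht/\bar\omega$ is stochastically smaller than a variable with density proportional to $(1+s)^{-p_e/2}$ on $[0,\infty)$. The first two moments of that variable are $2/(p_e-4)$ and $8/\{(p_e-4)(p_e-6)\}$. As $\tau\le2ht$, the moment bounds follow.

Lemma 1, applied to each $\omega_j$, gives the bounds on $R$. The entrywise bound follows from $|R_{ij}|^2\le R_{ii}R_{jj}$.

Finally, let $M=aS^{-1}/\|\Omega_k\|_F$. Since $\Omega_k\preceq aS^{-1}\preceq\Omega_k+bI$, we have $\|M\|_F\ge1$ and

$$\|M-\Omega_k^*\|_F\le\sqrt{p_k}\,b/\|\Omega_k\|_F\le b/\bar\omega.$$

Projection onto the unit Frobenius ball is a contraction that maps $M$ to $\mathcal N(S^{-1})$ and fixes $\Omega_k^*$. This gives the Frobenius bound. ∎

### 5.2 Proof of Theorem 2

We use $w_i=p/\|X_i\|^2$, $V_i=\sqrt{w_i}X_i$, $r=2+2\log p_k$ and the variable $\Xi$ of Lemma 3. The stacked arrays are $X,V\in\mathbb R^N$, and $d$ denotes the derivative along a unit vector $dX$. By Lemma 3(a) and Hölder's inequality, fixed powers of $\Xi$ affect only the constants in the moment bounds below. For $\ell\in\mathcal P$ we have $p_\ell\le\min(\sqrt N,q)$, and so

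$$p_\ell/N\le\min(N^{-1/2},p_k^{-1}),\qquad \gamma_\ell/q\le N^{-1/2}. \tag{5.1}$$

**Step 1: fluctuations.** Let $X_i^j\in\mathbb R^q$ be row $j$ of $X_{i(k)}$, and let $X^j\in\mathbb R^{nq}$ stack these rows over $i$. Define $U_i^j$ and $V^j$ likewise, and let $A$ act on each of the $n$ blocks. Then $nq\,\hat S_{jj'}=\langle V^j,AV^{j'}\rangle$, so

$$nq\,d\hat S_{jj'}=\langle dV^j,AV^{j'}\rangle+\langle V^j,A\,dV^{j'}\rangle+\langle V^j,(dA)V^{j'}\rangle. \tag{5.2}$$

All orders in this step are in $L^{sr}$ for any fixed $s$, and hold for the supremum over $dX$. Since $\eta\le1$, we have $r\lesssim nq$. The standard bounds for Gaussian vectors and matrices give

$$\|X^j\|=O(\sqrt{nq}),\qquad \|X^j_{(\ell)}\|_2=O\big(\sqrt{p_\ell}+\sqrt{nq/p_\ell}+\sqrt r\big).$$

The first two terms of (5.2) are therefore $O(\sqrt{nq})$. By Lemma 3(b) and (5.1), the third is at most

$$\Xi^C\sum_{\ell\in\mathcal P}\|dA_\ell\|_F\|X^j_{(\ell)}\|_2\|X^{j'}\|=O\Big(\sqrt{nq}\sum_{\ell\in\mathcal P}\big(\sqrt{\gamma_\ell}+\sqrt{r/p_k}\big)\Big)=O(\kappa\sqrt{nq}).$$

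As $\kappa\le C$, Lemma 2 gives $\|\hat S_{jj'}-\mathbb E\hat S_{jj'}\|_{L^r}\le C\sqrt{r/(nq)}\le C\eta$. The maximum over entries costs a factor $p_k^{2/r}\le e$. This proves the second bound in (a).

Now let $\mathcal P$ be full. The first term of (5.2) differs from the corresponding term for $S^{\rm or}$ by

$$\sum_i\langle dX_i^j,(w_iA-B^{-1})X_i^{j'}\rangle-\sum_iw_i\langle U_i,dX_i\rangle\langle U_i^j,AX_i^{j'}\rangle. \tag{5.3}$$

Bernstein's inequality, with a union bound over $i$ or over a net of the sphere, gives

$$\max_i|w_i^{-1}-1|=O\Big(\sqrt{\tfrac{r+\log n}p}\Big),\qquad \max_i\frac{\|X_i^j\|}{\sqrt p}=O\Big(\sqrt{\tfrac{q+r+\log n}p}\Big),$$

$$\Big\|\frac{p_\ell}NX_{(\ell)}X_{(\ell)}^\top-\Sigma_\ell\Big\|_2=O\Big(\sqrt{\tfrac{p_\ell(p_\ell+r)}N}\Big).$$

All three are $O(\kappa)$. The same then holds for $\|G_\ell-\Sigma_\ell\|_2$, $\|A_\ell-\Omega_\ell\|_2$, $\max_i\|w_iA-B^{-1}\|_2$ and $\max_i\|U_i^j\|$. By Cauchy–Schwarz, (5.3) is $O(\kappa\sqrt{nq})$, and the second term of (5.2) is handled symmetrically. Thus the gradient of $\hat S_{jj'}-S^{\rm or}_{jj'}$ has norm $O(\kappa/\sqrt{nq})$. Lemma 2 gives the last bound in (c).

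**Step 2: an equation for the mean.** The remaining claims are invariant under rotations of the modes, so take every $\Sigma_\ell$ diagonal. Changing the sign of a slice of the data preserves its law. Hence $\mathbb E\hat S$ and $\bar A_\ell=\mathbb EA_\ell$ are diagonal. Since $\Xi^{-1}I\preceq A_\ell\preceq\Xi I$, the diagonal entries $\bar a_\ell(\iota)$ of $\bar A_\ell$ are of order one.

Index $\mathbb R^q$ by $\alpha=(\alpha_\ell)_{\ell\ne k}$, and identify a function $D$ of $\alpha$ with a diagonal matrix. In particular, $B$ is a function $\beta$. For a given $\ell$, write $\alpha=(\iota,\alpha')$ with $\iota=\alpha_\ell$. Define

$$\langle D,D'\rangle_*=\frac1q\sum_\alpha D_\alpha D'_\alpha\prod_{\ell\ne k}\bar a_\ell(\alpha_\ell),\qquad (\Pi_\ell D)_{\iota\alpha'}=\frac1{p_\ell}\sum_{\iota'}\bar a_\ell(\iota')D_{\iota'\alpha'}.$$

For this inner product, $\Pi_\ell$ is a bounded positive multiple of an orthogonal projection.

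Fix $j$, and put $\omega=[\Omega_k]_{jj}$, $x=X_1^j$ and $y=Ax$. The $x_\alpha$ are independent $N(0,\beta_\alpha/\omega)$, and $\|x\|^2/q$ has bounded moments of each fixed order. Set

$$e_t=e^{-t\|X_1\|^2/p},\qquad \varphi(t)=\mathbb Ee_t,\qquad m_t(D)=q^{-1}\mathbb E(e_t\,x^\top Dy).$$

Since $\int_0^\infty e_t\,dt=w_1$ and the observations are exchangeable,

$$[\mathbb E\hat S]_{jj}=\int_0^\infty m_t(1)\,dt. \tag{5.4}$$

With $c_0=C_1^K$, we have $\varphi(t)\le(1+2c_0t/p)^{-p/2}$. So $\psi(t)=(1+t)\|e_t\|_{L^4}$ has a bounded integral. We claim that for every nonrandom $D$,

$$m_t(\mathcal M_tD)=\varphi(t)\langle1,D\rangle_*+O\big(\psi(t)N^{-1/2}\|D\|_\infty\big),\qquad \mathcal M_t=\frac\omega\beta+\frac{2t}p+\sum_{\ell\in\mathcal P}\gamma_\ell\Pi_\ell. \tag{5.5}$$

Assume $\|D\|_\infty\le1$. Integrating by parts in each $x_\alpha$ gives

$$m_t\Big(\Big(\frac\omega\beta+\frac{2t}p\Big)D\Big)=\frac1q\mathbb E\{e_t\operatorname{tr}(DA)\}+\frac1q\mathbb E\Big\{e_t\sum_\alpha D_\alpha[(\partial_\alpha A)x]_\alpha\Big\}. \tag{5.6}$$

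*The first term of (5.6).* Expand $q^{-1}\operatorname{tr}(DA)$ in the differences $[A_\ell]_{\iota\iota}-\bar a_\ell(\iota)$. The constant term is $\langle1,D\rangle_*$. A linear term has the form $\operatorname{tr}\{M(A_\ell-\bar A_\ell)\}$ with $\|M\|_F\le Cp_\ell^{-1/2}$, and is $O(N^{-1/2})$ in $L^2$ by Lemma 3(b). Each single difference is $O(\sqrt{p_\ell/N})=O(N^{-1/4})$ in every fixed $L^s$, so the higher terms are also $O(N^{-1/2})$. The first term of (5.6) is therefore $\varphi(t)\langle1,D\rangle_*+O(\psi N^{-1/2})$.

*The second term of (5.6).* Fix $\ell\in\mathcal P$. Let $\mathbf x,\mathbf y$ be the $p_\ell\times(q/p_\ell)$ unfoldings of $x,y$, and let $E_\alpha$ be the matrix unit at $(\iota,\alpha')$. Put $H=U_{1(\ell)}U_{1(\ell)}^\top$, so that $\|H\|_2\le1$. Then

$$\partial_\alpha G_\ell=\frac{p_\ell w_1}N\big(E_\alpha\mathbf x^\top+\mathbf xE_\alpha^\top-2x_\alpha H\big).$$

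Since $\partial_\alpha A_\ell=-A_\ell(\partial_\alpha G_\ell)A_\ell$, mode $\ell$ contributes to $[(\partial_\alpha A)x]_\alpha$ the amount

$$-[A_\ell(\partial_\alpha G_\ell)\mathbf y]_\alpha=-\frac{p_\ell w_1}N\Big\{[A_\ell]_{\iota\iota}[\mathbf x^\top\mathbf y]_{\alpha'\alpha'}+[A_\ell\mathbf x]_\alpha y_\alpha-2x_\alpha[A_\ell H\mathbf y]_\alpha\Big\}.$$

Multiply by $D_\alpha/q$ and sum over $\alpha$. By Cauchy–Schwarz, the last two summands give at most $(p_\ell/N)\Xi^C\|x\|^2/q$. By (5.1) they contribute $O(\psi N^{-1/2})$ to (5.6). The first summand gives

$$-\gamma_\ell w_1q^{-1}x^\top gy,\qquad g_{\iota\alpha'}=p_\ell^{-1}\sum_{\iota'}D_{\iota'\alpha'}[A_\ell]_{\iota'\iota'}.$$

Here $\mathbb Eg=\Pi_\ell D$. By Lemma 3(b), each $g_\alpha-\mathbb Eg_\alpha$ is $O(N^{-1/2})$ in every fixed $L^s$. Also

$$q^{-1}|x^\top(g-\mathbb Eg)y|\le\Big\{q^{-1}\sum_\alpha(g_\alpha-\mathbb Eg_\alpha)^2x_\alpha^2\Big\}^{1/2}\frac{\|y\|}{\sqrt q}.$$

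By the Minkowski and Hölder inequalities, replacing $g$ by $\Pi_\ell D$ costs $O(\psi N^{-1/2})$.

It remains to remove the factor $w_1$. Let $Y=e_t\,x^\top(\Pi_\ell D)y/q$, so that $\mathbb EY=m_t(\Pi_\ell D)=O(\psi)$. Differentiating $e_t$, $x$ and $A$ in turn gives

$$|dY|\le e_t\Xi^C\Big\{\frac t{\sqrt p}\frac{\|x\|^2}q+\frac{\|x\|}q+\sqrt{\frac qN}\frac{\|x\|^2}q\Big\}.$$

By Lemma 2, $\operatorname{Var}(Y)^{1/2}\le C\psi(q^{-1/2}+\sqrt{q/N})$. Lemma 3(c) and (5.1) now give

$$\gamma_\ell|\mathbb E\{(w_1-1)Y\}|\le\gamma_\ell\big\{|\operatorname{Cov}(w_1,Y)|+|\mathbb Ew_1-1|\,|\mathbb EY|\big\}\le C\psi\Big(\frac{\gamma_\ell}q+N^{-1/2}\Big)\le C\psi N^{-1/2}.$$

The second term of (5.6) is thus $-\sum_{\ell\in\mathcal P}\gamma_\ell m_t(\Pi_\ell D)+O(\psi N^{-1/2})$, which proves (5.5).

**Step 3: solving the equation.** The operator $\mathcal M_t$ is positive definite. We show that $D=\mathcal M_t^{-1}1$ satisfies $\|D\|_\infty\le C$, uniformly in $t$ and $j$.

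For $J\subseteq\mathcal P$, fix the indices outside $J$ and take the $\ell^2$ norm of $D$ over the indices in $J$, with weights $\prod_{\ell\in J}\{\bar a_\ell(\alpha_\ell)/p_\ell\}$. Let $|D|_J$ be the largest such norm. On each of these slices, the operator $\omega/\beta+2t/p+\sum_{\ell\in J}\gamma_\ell\Pi_\ell$ is self-adjoint and bounded below by $c$. It maps $D$ to $1-\sum_{\ell\in\mathcal P\setminus J}\gamma_\ell\Pi_\ell D$. For $\ell\notin J$, Cauchy–Schwarz gives $|\Pi_\ell D|_J\le C|D|_{J\cup\{\ell\}}$. Hence

$$|D|_J\le C\Big(1+\sum_{\ell\in\mathcal P\setminus J}|D|_{J\cup\{\ell\}}\Big).$$

Downward induction from $J=\mathcal P$ gives $\|D\|_\infty=|D|_\emptyset\le C$.

Insert this $D$ in (5.5) and integrate as in (5.4). Choose $C_0$ so large that $\int_{C_0p}^\infty(1+t)\varphi(t)\,dt\le e^{-p}$. This is at most $N^{-1/2}$, because $\log n\le p$. Put

$$T_t=\sqrt\beta\Big(\frac{2t}p+\sum_{\ell\in\mathcal P}\gamma_\ell\Pi_\ell\Big)\sqrt\beta,$$

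where $\sqrt\beta$ acts by multiplication. Then $\mathcal M_t^{-1}=\sqrt\beta(\omega+T_t)^{-1}\sqrt\beta$, and

$$[\mathbb E\hat S]_{jj}=\int_0^{C_0p}\varphi(t)\big\langle\sqrt\beta,(\omega+T_t)^{-1}\sqrt\beta\big\rangle_*\,dt+O(N^{-1/2}).$$

The operator $T_t$ does not depend on $j$, and $0\preceq T_t\preceq CI$ for $t\le C_0p$. Draw $t$ from the density proportional to $\varphi$ on $[0,C_0p]$. Given $t$, draw $\tau$ from the normalized spectral measure of $T_t$ at the vector $\sqrt\beta$. The first bound in (a) then holds with

$$a=\Phi\prod_{\ell\ne k}h_\ell,\qquad \Phi=\int_0^{C_0p}\varphi(t)\,dt,\qquad h_\ell=\frac{\operatorname{tr}(\Sigma_\ell\bar A_\ell)}{p_\ell}\asymp1.$$

We have $\int_0^\infty\varphi\,dt=\mathbb Ew_1$ and $\int_0^\infty t\varphi\,dt=\mathbb Ew_1^2$. By Lemma 3(c), both $\Phi$ and $\mathbb Et$ equal $1+O(1/p)$. In particular, $a\asymp1$.

**Step 4: moments of the ridge.** Write $\sigma_m=[\Sigma_m]_{\alpha_m\alpha_m}$. Then $T_t\sqrt\beta=\zeta\sqrt\beta$, where

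$$\zeta=\frac{2t}p\prod_{m\ne k}\sigma_m+\sum_{\ell\in\mathcal P}\gamma_\ell h_\ell\prod_{m\ne k,\ell}\sigma_m. \tag{5.7}$$

The first two moments of the spectral measure are $\langle\beta,\zeta\rangle_*$ and $\langle\beta,\zeta^2\rangle_*$. Consequently $\tau$ has the same mean and variance as $\zeta$, when $t$ and the $\alpha_m$ are independent and

$$\mathbb P(\alpha_m=\iota)=\frac{\bar a_m(\iota)[\Sigma_m]_{\iota\iota}}{p_mh_m}\asymp\frac1{p_m}.$$

This gives $b\asymp\epsilon$. It also gives $\operatorname{Var}(\sigma_m)=\min_z\mathbb E(\sigma_m-z)^2\asymp\chi_m$. The variable $t$ has a bounded density and a bounded second moment, so $\operatorname{Var}(t)\asymp1$.

The function $\zeta$ is affine in each of the independent variables $Z\in\{t,\sigma_m:m\ne k\}$. Projection onto the linear terms and the Efron–Stein inequality yield

$$\sum_Z(\mathbb E\partial_Z\zeta)^2\operatorname{Var}(Z)\le\operatorname{Var}(\zeta)\le\sum_Z\mathbb E\{(\partial_Z\zeta)^2\}\operatorname{Var}(Z).$$

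We have $\partial_t\zeta\asymp1/p$ and $\partial_{\sigma_m}\zeta\asymp t/p+\sum_{\ell\in\mathcal P\setminus\{m\}}\gamma_\ell$. Both bounds are therefore of order $\rho$, which proves (b).

**Step 5: the constant in the correction.** Let $\mathcal P$ be full, $m\ne k$ and $\bar G=\mathbb EG_m$. Theorem 1 for mode $m$ with $W=I$, together with $\operatorname{tr}\bar G=p_m$, gives $\|\bar G-\Sigma_m\|_2\le C/p$. With $\Delta=G_m-\bar G$, the resolvent identity gives

$$\bar A_m-\bar G^{-1}=\bar G^{-1}\mathbb E(\Delta A_m\Delta)\bar G^{-1}.$$

For a unit vector $z$, Lemma 3 implies

$$0\le z^\top\mathbb E(\Delta A_m\Delta)z\le\|\Xi\|_{L^2}\sum_\iota\|[\Delta z]_\iota\|_{L^4}^2\le C\gamma_m.$$

Hence $\|\bar A_m-\Omega_m\|_2\le C(\gamma_m+1/p)$. It follows that $h_m$ and $\mathbb E\sigma_m=\operatorname{tr}(\Sigma_m^2\bar A_m)/(p_mh_m)$ are both $1+O(\gamma_m+1/p)$. So $|a-1|\le C\epsilon$, and by (5.7),

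$$\frac ba=\frac1\Phi\Big\{\frac{2\,\mathbb Et}p\prod_{m\ne k}\frac{\mathbb E\sigma_m}{h_m}+\sum_{\ell\ne k}\gamma_\ell\prod_{m\ne k,\ell}\frac{\mathbb E\sigma_m}{h_m}\Big\}=\epsilon+O\Big(\frac\epsilon p+\sum_{\substack{\ell,m\in\mathcal P\\ \ell\ne m}}\gamma_\ell\gamma_m\Big).$$

By (5.1), $\epsilon/p\le C(p^{-2}+N^{-1/2})$. This completes (c). ∎

### 5.3 Proof of Theorem 3

Put $\bar S=a\,\mathbb E(\Omega_k+\tau I)^{-1}$. Lemma 1 and Theorem 2(b) give $\|\bar S-\bar\Theta^{-1}\|_2\le C\rho$. By Theorem 2(a) and Markov's inequality, with probability at least $1-\xi/2$,

$$\|\hat S-\bar S\|_\infty\le C\eta. \tag{5.8}$$

On this event, Lemma 4(a) shows that

$$\hat\Theta\text{ vanishes outside }\mathbb S,\qquad \|\hat\Theta-\bar\Theta\|_\infty\le C\lambda. \tag{5.9}$$

Thus $\|\hat\Theta-\bar\Theta\|_F\le C\sqrt{p_k}\lambda$. If $p_k^{1/2}\lambda\le c$, Lemma 4(b) gives this last bound without Assumption 3. Below we use $\|\bar\Theta\|_F\asymp\|\Omega_k\|_F\asymp\sqrt{p_k}$ and

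$$\|\mathcal N(M)-\mathcal N(M')\|_F\le2\|M-M'\|_F/\|M'\|_F.$$

(a) We have $\|\hat\Omega_k-\mathcal N(\bar\Theta)\|_F\le C\lambda$. The angle between $\Omega_k$ and $\Omega_k+bI$ is acute, and its sine is

$$\frac{b\min_z\|I-z\Omega_k\|_F}{\|\Omega_k+bI\|_F}\asymp\frac{b\min_z\|\Sigma_k-zI\|_F}{\sqrt{p_k}}=b\sqrt{\chi_k}.$$

So $\|\mathcal N(\bar\Theta)-\Omega_k^*\|_F\asymp\epsilon\sqrt{\chi_k}$. The triangle inequality gives both bounds.

(b) Write $\hat\Theta-\epsilon I-\Omega_k/a=(\hat\Theta-\bar\Theta)+(b/a-\epsilon)I$ and apply Theorem 2(c).

(c) We use Theorem 2(c) and the standard bound $\mathbb E\|S^{\rm or}-\Sigma_k\|_\infty\le C\eta$. Since $N^{-1/2}\lesssim\kappa\eta$, outside a further event of probability $\xi/2$,

$$\|S^{\rm or}-\Sigma_k\|_\infty\le C\eta,\qquad \|\hat S-\bar\Theta^{-1}-(S^{\rm or}-\Sigma_k)\|_\infty\le C(\kappa\eta+\rho).$$

By Remark 3 and Lemma 4(a), $\Theta^{\rm or}=\mathrm{GL}_\lambda(S^{\rm or})$ vanishes outside $\mathbb S$ and satisfies $\|\Theta^{\rm or}-\Omega_k\|_\infty\le C\lambda$. As $d_k\lambda\le c_3$, the eigenvalues of $\Theta^{\rm or}$ and $\hat\Theta$ are of order one. Put

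$$F(\Theta)=a(\Theta+bI)^{-1}-\Theta^{-1},\qquad \Theta'=(\Theta^{\rm or}+bI)/a,\qquad S'=S^{\rm or}+F(\Theta^{\rm or}).$$

The matrices $\Theta'$ and $\Theta^{\rm or}$ have the same signs, and $S'-(\Theta')^{-1}=S^{\rm or}-(\Theta^{\rm or})^{-1}$. The optimality conditions therefore give $\Theta'=\mathrm{GL}_\lambda(S')$. Moreover,

$$\hat S-S'=\{\hat S-\bar\Theta^{-1}-(S^{\rm or}-\Sigma_k)\}+\{F(\Omega_k)-F(\Theta^{\rm or})\}.$$

Since $F(\Theta)=(a-1)(\Theta+bI)^{-1}-b(\Theta+bI)^{-1}\Theta^{-1}$, the second bracket has Frobenius norm at most $C\epsilon\sqrt{p_k}\lambda$.

Let $\Delta=\hat\Theta-\Theta'$, which is supported on $\mathbb S$. Subtracting the two optimality conditions and using monotonicity of the subdifferential,

$$c\|\Delta\|_F^2\le\operatorname{tr}\big[\{(\Theta')^{-1}-\hat\Theta^{-1}\}\Delta\big]\le\operatorname{tr}\{(S'-\hat S)\Delta\}\le C\sqrt{p_k}(\kappa\lambda+\rho)\|\Delta\|_F.$$

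Finally, $\hat\Theta-\epsilon I-\Theta^{\rm or}/a=\Delta+(b/a-\epsilon)I$, and Theorem 2(c) gives the claim. ∎

### 5.4 Proof of Theorem 4

Part (a) follows from (5.9), because $\bar\Theta_{ij}=[\Omega_k]_{ij}/a$ for $i\ne j$.

For (b), put $\vartheta=1/100$ and $\theta=c'\rho$, with $c'$ so small that $\theta\le\vartheta$. Let

$$\Omega_k=z\operatorname{diag}(\Omega_0,I_{p_k-3}),\qquad \Omega_0=\begin{pmatrix}1&-\vartheta&\theta\\-\vartheta&1&-\vartheta\\\theta&-\vartheta&1\end{pmatrix},$$

where $z\in[0.9,1.1]$ makes $\operatorname{tr}\Omega_k^{-1}=p_k$. This is not circular: $\rho$ does not involve $\Sigma_k$, and the constants in Theorem 2 are uniform.

For $s\ge0$, a Neumann series gives

$$(\Omega_k+sI)^{-1}=(z+s)^{-1}(I+E_s),\qquad \|E_s\|_{L_\infty}\le0.03. \tag{5.10}$$

So $\Gamma=(z+b)^{-2}(I+E')$ with $\|E'\|_{L_\infty}\le0.07$, and Assumption 3 holds with $\alpha_0=1/2$.

For a symmetric invertible $3\times3$ matrix $M$,

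$$[M^{-1}]_{13}=(M_{12}M_{23}-M_{13}M_{22})/\det M. \tag{5.11}$$

For $M=z\Omega_0+sI$, the numerator is $z^2\vartheta^2-z\theta(z+s)$. Hence $[(\Omega_k+sI)^{-1}]_{13}\ge c$ on the interval $[0,C]$ that carries $\tau$, provided $c'$ is small. By Lemma 1 and Theorem 2(b),

$$a[\bar S^{-1}]_{13}=z\theta-\int[(\Omega_k+sI)^{-1}]_{13}\,\nu(ds)\le z\theta-c\operatorname{Var}(\tau)\le-c\rho,$$

after decreasing $c'$ if needed. The matrix $\bar S$ has the same block structure as $\Omega_k$, so (5.11) gives $\bar S_{12}\bar S_{23}-\bar S_{13}\bar S_{22}\le-c\rho$.

Work on the event (5.8). Since $\eta/\rho$ is small, the last inequality and (5.10) imply

$$\hat S_{12}\hat S_{23}<\hat S_{13}\hat S_{22},\qquad \max_{i\ne j}|\hat S_{ij}|\le\hat S_{22}/3.$$

Let $\lambda\ge C\eta$. Every off-diagonal entry of $\hat S$ outside the leading block is at most $\lambda$ in absolute value. The optimality conditions are then met by a block diagonal matrix, as in Mazumder and Hastie (2012), so $\hat\Theta$ has the same block structure as $\Omega_k$. If $\lambda\ge\hat S_{22}/3$, then $\hat\Theta$ is diagonal and we are done.

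Otherwise, suppose $\hat\Theta_{13}>0$ and put $Q=\hat\Theta^{-1}$. Optimality gives $Q_{22}=\hat S_{22}$, $Q_{13}=\hat S_{13}+\lambda$ and $\|Q-\hat S\|_\infty\le\lambda$. Thus

$$Q_{12}Q_{23}\le\hat S_{12}\hat S_{23}+\lambda(|\hat S_{12}|+|\hat S_{23}|+\lambda)<(\hat S_{13}+\lambda)\hat S_{22}=Q_{13}Q_{22}.$$

By (5.11), $\hat\Theta_{13}<0$, which is a contradiction. ∎

### 5.5 Preliminary lemmas

The first lemma is the classical Schur complement formula for the reciprocal of a Stieltjes transform.

**Lemma 1.** *Let $\tau\ge0$ have mean $b$ and finite variance. For $\omega>0$, put $f(\omega)=\omega+b-\{\mathbb E(\omega+\tau)^{-1}\}^{-1}$. Then*

$$0\le f(\omega)\le\min\{b,\operatorname{Var}(\tau)/\omega\}.$$

*If $\tau\le\tau_0$, then $f(\omega)=\int(\omega+s)^{-1}\nu(ds)$ for a positive measure $\nu$ on $[0,\tau_0]$ of mass $\operatorname{Var}(\tau)$.*

*Proof.* Let $\tau\le\tau_0$, and split $L^2$ into the constants and their orthogonal complement. Multiplication by $\tau$ has diagonal blocks $b$ and $T'$, with $0\preceq T'\preceq\tau_0I$. Its off-diagonal block is the vector $\tau-b$. The Schur complement formula gives $f(\omega)=\langle\tau-b,(\omega+T')^{-1}(\tau-b)\rangle$. Take $\nu$ to be the spectral measure of $T'$ at $\tau-b$. The bound $f\le b$ follows from $\mathbb E(\omega+\tau)^{-1}\le1/\omega$. For unbounded $\tau$, apply the inequalities to $\min(\tau,\tau_0)$ and let $\tau_0\to\infty$. ∎

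**Lemma 2.** *Let $X$ be a Gaussian vector with covariance at most $CI$, let $s\ge2$, and let $f$ belong to the Gaussian Sobolev space $W^{1,s}$. Then*

$$\|f(X)-\mathbb Ef(X)\|_{L^s}\le C\sqrt s\,\big\|\,\|\nabla f(X)\|\,\big\|_{L^s}.$$

*Proof.* This is the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). ∎

The functions to which we apply Lemma 2 or integration by parts are smooth except where some $X_i$ vanishes or some $X_{(\ell)}$, $\ell\in\mathcal P$, loses rank. That set is algebraic of codimension at least two, so almost every coordinate line avoids it. Together with the moment bounds, this places them in the required Sobolev spaces.

**Lemma 3.** *Let Assumptions 1–2 hold. With the notation of Section 5.2, put*

$$\Xi=2+\max_i(w_i+w_i^{-1})+\sum_{\ell\in\mathcal P}(\|G_\ell\|_2+\|A_\ell\|_2).$$

*For each fixed $s\ge1$ and all large $p$, the following hold with constants that may depend on $s$.*

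*(a) $\|\Xi\|_{L^{sr}}\le C$.*

*(b) $\|dV\|\le\Xi$, and $\|dG_\ell\|_F+\|dA_\ell\|_F\le\Xi^C\sqrt{p_\ell/N}$ for $\ell\in\mathcal P$. For nonrandom $M$,*

$$\|\operatorname{tr}\{M(A_\ell-\mathbb EA_\ell)\}\|_{L^s}+\|\operatorname{tr}\{M(G_\ell-\mathbb EG_\ell)\}\|_{L^s}\le C\|M\|_F\sqrt{p_\ell/N}.$$

*(c) $\operatorname{Var}(w_1)$, $|\mathbb Ew_1-1|$ and $|\mathbb Ew_1^2-1|$ are at most $C/p$.*

*Proof.* (a) The variable $\|X_i\|^2$ lies between constant multiples of a chi-square variable with $p$ degrees of freedom. The formula for gamma moments bounds $w_i$ and $w_i^{-1}$ in $L^{p/8}$. The maximum over $i$ costs a factor $n^{8/p}\le e^8$.

Let $\ell\in\mathcal P$ and $N_\ell=N/p_\ell\ge\sqrt p$. Up to constants and the extreme $w_i$, the extreme eigenvalues of $G_\ell$ are bounded by those of $ZZ^\top/N_\ell$, where $Z$ is a standard Gaussian $p_\ell\times N_\ell$ matrix. For $z>0$ we have $\mathbb P(\|Z\|_2>2\sqrt{N_\ell}+z)\le e^{-z^2/2}$. Proposition A.3 of Halko et al. (2011) gives, for the pseudoinverse,

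$$\mathbb P(\|Z^\dagger\|_2\ge z)\le\Big\{\frac{e\sqrt{N_\ell}}{(N_\ell-p_\ell+1)z}\Big\}^{N_\ell-p_\ell+1}.$$

Since $N_\ell-p_\ell\ge\delta N_\ell$, both $\|Z\|_2/\sqrt{N_\ell}$ and $\sqrt{N_\ell}\|Z^\dagger\|_2$ are bounded in $L^{c\sqrt p}$. As $r=O(\log p)$, Hölder's inequality proves (a).

(b) We have $dV_i=\sqrt{w_i}(dX_i-U_i\langle U_i,dX_i\rangle)$, which gives the first bound. From $G_\ell=(p_\ell/N)V_{(\ell)}V_{(\ell)}^\top$,

$$\|dG_\ell\|_F\le2\sqrt{p_\ell/N}\,\|G_\ell\|_2^{1/2}\|dV\|.$$

Also $dA_\ell=-A_\ell(dG_\ell)A_\ell$. The trace bounds follow from (a) and Lemma 2.

(c) The variable $Y=w_1^{-1}-1$ has mean zero and satisfies $\|Y\|_{L^4}\le Cp^{-1/2}$. We have $|w_1-1|\le\Xi|Y|$, and Taylor's formula gives $|w_1^j-1+jY|\le C\Xi^4Y^2$ for $j=1,2$. Now apply (a). ∎

**Lemma 4.** *Let $\Theta$ have support $\mathbb S$ and eigenvalues of order one, and let $S\succeq0$ have a positive diagonal.*

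*(a) Suppose that $\Theta^{-1}$ satisfies the bounds of Assumption 3 in place of $\Sigma^{(b)}$, that $\|S-\Theta^{-1}\|_\infty\le\alpha_0\lambda/8$, and that $d_k\lambda\le c$. Then $\mathrm{GL}_\lambda(S)$ vanishes outside $\mathbb S$, and $\|\mathrm{GL}_\lambda(S)-\Theta\|_\infty\le C\lambda$.*

*(b) If $\|S-\Theta^{-1}\|_\infty\le\lambda$ and $|\mathbb S|^{1/2}\lambda\le c$, then $\|\mathrm{GL}_\lambda(S)-\Theta\|_F\le C|\mathbb S|^{1/2}\lambda$.*

*Proof.* Part (a) combines the deterministic Lemmas 4–6 of Ravikumar et al. (2011). Part (b) is the argument of Rothman et al. (2008). For symmetric $\Delta$ with $\|\Delta\|_F\le\lambda_{\min}(\Theta)/2$, the objective at $\Theta+\Delta$ exceeds its value at $\Theta$ by at least $c\|\Delta\|_F^2-2\lambda|\mathbb S|^{1/2}\|\Delta\|_F$, because the penalty dominates the linear term outside $\mathbb S$. This is positive when $\|\Delta\|_F=C|\mathbb S|^{1/2}\lambda$, and convexity gives the claim. ∎

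## References

Dereziński, M., F. Liang, Z. Liao, and M. W. Mahoney (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. *Advances in Neural Information Processing Systems* 33.

Dürre, A., D. E. Tyler, and D. Vogel (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statistics & Probability Letters* 111.

Elmerraji, J., J. C. Spall, and M. Díaz (2026). High-dimensional regularization of the spatial sign covariance matrix for robust shape estimation. arXiv:2610.02633.

Franks, C., R. Oliveira, A. Ramachandran, and M. Walter (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.

He, H. and G. Cheng (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

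LeJeune, D., P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani (2024). Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science* 6.

Li, W., Q. Wang, J. Yao, and W. Zhou (2022). On eigenvalues of a high-dimensional spatial-sign covariance matrix. *Bernoulli* 28.

Liu, J., Z. Lu, L. Zhou, L. Feng, and Z. Wang (2025). Tensor elliptical graphic model. arXiv:2508.00333.

Lu, Z. and L. Feng (2025). Robust sparse precision matrix estimation and its applications. arXiv:2503.03575.

Lyu, X., W. W. Sun, Z. Wang, H. Liu, J. Yang, and G. Cheng (2020). Tensor graphical model: Non-convex optimization and statistical inference. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 42.

Mazumder, R. and T. Hastie (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research* 13.

Min, K., Q. Mai, and X. Zhang (2022). Fast and separable estimation in high-dimensional tensor Gaussian graphical models. *Journal of Computational and Graphical Statistics* 31.

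Pastur, L. and M. Shcherbina (2011). *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Raninen, E. and E. Ollila (2022). Bias adjusted sign covariance matrix. *IEEE Signal Processing Letters* 29.

Ravikumar, P., M. J. Wainwright, G. Raskutti, and B. Yu (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* 5.

Rothman, A. J., P. J. Bickel, E. Levina, and J. Zhu (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics* 2.

Yang, D., W. Liang, L. Zhou, and L. Feng (2026). Spatial-sign-based multilinear principal component analysis for tensor data. arXiv:2608.29862.
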